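# The Price of Unobservability in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much linear-quadratic performance a static state feedback must give up to make the observability Gramian of an adversary's sensors singular. We consider systems with $n$ states, $m$ actuators and $p<m$ adversarial sensors, whose data and Riccati solution obey dimension-independent bounds. The worst-case loss has exact order $\theta=\min\{1,pn/m^2\}$. It therefore vanishes precisely when $m$ outgrows $\sqrt{pn}$. If the sensors are unknown, so that one gain must defeat every choice of $p$ sensors, the exact order is $p\theta$. For $k\le\min\{m-p,\lceil m/8\rceil\}$, a randomized algorithm hides $k$ dimensions at loss $O(k\theta)$, or $O((k+p)\theta)$ for unknown sensors. Both orders are optimal when $m$ is proportional to $n$. The upper bounds follow from an area inequality for transfer matrices, and the lower bounds from explicit nonnormal plants.

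## I. Introduction

An operator with full state feedback can influence what an outside observer learns about a system, but pays for it in control performance. Fotiadis and Topcu [1] formalized this trade-off by optimizing the adversary's observability Gramian under a budget on the excess linear-quadratic cost. One of their metrics, the trace of the inverse Gramian, becomes infinite once the budget allows an unobservable closed loop. Their bounds on this metric either require a small budget or diverge as a regularization is removed. They also assume that the operator knows the adversary's sensors, or a superset of them. We ask how large the budget for exact unobservability can be, and how much it grows when the sensors are unknown.

Earlier work addresses feasibility or individual systems. Geometric control characterizes the subspaces that feedback can hide [2]. Observability-blocking controllers hide a mode from known sensors by eigenstructure assignment, using slightly more actuators than sensors [3], [4]. The distance to unobservability measures the smallest perturbation that hides a mode [5], [6], and has structured variants [7]. Its dependence on dimension has been studied for randomly weighted networks [8] and integrator chains [9]. Gramians of large networks with few sensors can also be exponentially ill-conditioned [10], but this does not bound the cost of an exact loss of rank. To our knowledge, none of these works gives the worst-case performance loss in terms of the numbers of states, actuators and sensors.

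We obtain this law for static gains and uniformly conditioned problems (Assumptions 1 and 2). For $p<m$, the worst-case price of unobservability has order

$$
\min\{1,pn/m^2\}\ \text{ for known sensors},\qquad p\min\{1,pn/m^2\}\ \text{ for unknown sensors}.
$$

Thus $p+1$ actuators make hiding possible, whereas a vanishing price for known sensors is guaranteed only when $m\gg\sqrt{pn}$. We also bound the price of hiding $k\le\min\{m-p,\lceil m/8\rceil\}$ dimensions. Those bounds match when $m$ is proportional to $n$, and leave a gap when $k$ and $n/m$ are both large.

Two classical ideas enter the proofs. The upper bound uses a matrix version of the length–area method of function theory [11]. The lower bound uses a truncated creation operator and a self-commutator trace identity, both familiar from the theory of hyponormal operators [12].

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_i(X)$ the $i$th largest singular value. We write $X^{\mathrm T}$, $X^*$, $\bar X$ and $X^+$ for the transpose, adjoint, conjugate and pseudoinverse. Real subspaces are complexified when needed. The symbols $\partial,\bar\partial$ denote Wirtinger derivatives, and integrals over $\mathbb C$ are with respect to area. We write $a\asymp b$ if $a/b$ lies between two positive constants.

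## II. Problem Formulation

### A. Operator and Adversary Models

We use the model of [1]:

$$
\dot x=Ax+Bu,\qquad u=Kx,\qquad y=Cx,\qquad x(0)\sim\mathcal N(0,V),
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $m\le n$, and the adversary measures $y\in\mathbb R^p$. The operator's cost is $J_s(K)=\mathbb E\int_0^\infty(x^{\mathrm T}Qx+u^{\mathrm T}Ru)\,dt$. It is minimized by $K^\star=-R^{-1}B^{\mathrm T}P^\star$, where $P^\star$ is the stabilizing solution of

$$
A^{\mathrm T}P^\star+P^\star A+Q-P^\star BR^{-1}B^{\mathrm T}P^\star=0. \tag{1}
$$

For a stabilizing gain $K=K^\star+\tilde K$, completing the square gives the performance loss

$$
\ell(K):=J_s(K)-J_s(K^\star)=\mathrm{tr}(R\tilde KS\tilde K^{\mathrm T}), \tag{2}
$$

where $(A+BK)S+S(A+BK)^{\mathrm T}+V=0$.

The adversary's Gramian $W(K,C)$ solves $(A+BK)^{\mathrm T}W+W(A+BK)+C^{\mathrm T}C=0$. Its kernel is the largest $(A+BK)$-invariant subspace of $\ker C$. States that differ by an element of this kernel are indistinguishable, even to an adversary who knows $K$ and measures without noise.

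**Assumption 1.** $(A,B)$ is controllable and $Q,R,V\succ0$.

**Assumption 2.** For a fixed $\gamma\ge1$, we have $\|A\|\le\gamma$, and all singular values of $B,Q,R,V,P^\star$ lie in $[1/\gamma,\gamma]$.

**Remark 1.** Some normalization is necessary, since scaling $V$ scales the loss. Assumption 2 allows unstable and nonnormal $A$, and places no restriction on $C$.

### B. Operator's Hiding Problems

**Problem 1 (known sensors).** Given $C$ and $k\ge1$, find

$$
\lambda_k=\inf\{\ell(K): A+BK\text{ Hurwitz},\ \dim\ker W(K,C)\ge k\}.
$$

**Problem 2 (unknown sensors).** Given $p$ and $k\ge1$, find

$$
\bar\lambda_k=\inf\{\ell(K): A+BK\text{ Hurwitz},\ \dim\ker W(K,C)\ge k\ \text{ for all }C\in\mathbb R^{p\times n}\}.
$$

In Problem 2, the adversary may choose its sensors after seeing the gain. Let $\Lambda_k$ and $\bar\Lambda_k$ be the suprema of $\lambda_k$ and $\bar\lambda_k$ over all data of dimensions $(n,m,p)$ that satisfy Assumptions 1 and 2. Both are nondecreasing in $k$, and $\Lambda_k\le\bar\Lambda_k$. Throughout,

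$$
\theta:=\min\{1,\ pn/m^2\}.
$$

## III. Unobservability and Performance Trade-offs

In this section we construct plants on which every hiding gain is expensive.

### A. Two Auxiliary Results

The first lemma turns a lower bound on the closed-loop perturbation into a lower bound on the loss. It applies to gains of any size.

**Lemma 1.** Let $\|F_0\|\le1$ and $B^{\mathrm T}B=I$, with $(F_0,B)$ controllable. Then the data

$$
A=F_0-2I+BB^{\mathrm T},\quad Q=4I-F_0-F_0^{\mathrm T}-BB^{\mathrm T},\quad R=I,\quad V=I
$$

satisfy Assumptions 1 and 2 with $\gamma=6$. For every stabilizing $K$, with $\Delta=B\tilde K$, we have $A+BK=F_0+\Delta-2I$ and

$$
\ell(K)\ge\frac18\sum_i\min\{\sigma_i(\Delta)^2,1\}. \tag{3}
$$

*Proof.* The matrix $P^\star=I$ solves (1) and gives the Hurwitz closed loop $F_0-2I$. Moreover, $\|A\|\le3$ and $I\preceq Q\preceq6I$. Shifts and feedback preserve controllability.

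Let $v_i$ be an orthonormal eigenbasis of $S$ with eigenvalues $\mu_i$, and put $t_i=\|\Delta v_i\|$. The Lyapunov equation for $S$ gives

$$
1=-2\mu_iv_i^{\mathrm T}(A+BK)v_i\le2\mu_i(3+t_i).
$$

Hence, by (2),

$$
\ell(K)=\sum_i\mu_it_i^2\ge\sum_i\frac{t_i^2}{6+2t_i}\ge\frac18\sum_i\min\{v_i^{\mathrm T}\Delta^{\mathrm T}\Delta v_i,1\}.
$$

Jensen's inequality for the concave function $\min\{\cdot,1\}$, applied in an eigenbasis of $\Delta^{\mathrm T}\Delta$, yields (3). ∎

A real or complex subspace $\mathcal N\subseteq\ker C$ is *output-nulling* for $(F_0,B,C)$ if $F_0\mathcal N\subseteq\mathcal N+\operatorname{im}B$. Every invariant subspace of $F_0+B\tilde K$ inside $\ker C$ has this property. The next lemma adds states without creating new subspaces of this kind.

**Lemma 2.** Let $(F_0,B)$ be controllable, $\|F_0\|<1$, $B^{\mathrm T}B=I$ and $C\ne0$. There is a triple $(F_0',B',C')$ with these properties, the same $m$ and $p$, and one more state, such that the following holds. Each of its output-nulling subspaces has the form $\mathcal N\times\{0\}$, where $\mathcal N$ is output-nulling for $(F_0,B,C)$, and $F_0'(x,0)=(F_0x,0)$ for $x\in\mathcal N$.

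*Proof.* Let $c$ be a nonzero row of $C$. By controllability, there is $a\in(-1,1)$ outside the spectrum of $F_0$ with $c(aI-F_0)^{-1}B\neq0$. Set

$$
F_0'=\begin{bmatrix}F_0&0\\ \delta c&a\end{bmatrix},\qquad B'=\begin{bmatrix}B\\0\end{bmatrix},
$$

with $\delta>0$ small enough that $\|F_0'\|<1$. Obtain $C'$ by replacing the sensor $c$ with the new coordinate.

A left eigenvector of $F_0'$ either has last entry zero, and then comes from $F_0$, or is proportional to $[\delta c(aI-F_0)^{-1}\ \ 1]$. Neither kind annihilates $B'$, so the new pair is controllable. The new coordinate vanishes on $\operatorname{im}B'$ and on any output-nulling subspace. For $(x,0)$ in such a subspace, it therefore vanishes on $F_0'(x,0)$, which means $cx=0$. The claims follow. ∎

### B. Quantitative Lower Bounds

Define $H_q\in\mathbb R^{q\times q}$ by $H_qe_j=\sqrt{j/q}\,e_{j+1}$ for $j<q$, and $H_qe_q=0$. Then $\|H_q\|<1$ and

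$$
H_q^{\mathrm T}H_q-H_qH_q^{\mathrm T}=\tfrac1qI-e_qe_q^{\mathrm T}. \tag{4}
$$

The commutator of a matrix with its adjoint is unchanged by a scalar shift. Therefore

$$
\|\eta\|^2\le q\big(\|(H_q-wI)\eta\|^2+|\eta_q|^2\big)\qquad\text{for all }w\in\mathbb C,\ \eta\in\mathbb C^q. \tag{5}
$$

We place these blocks in long feedback rings, which lets one sensor guard many of them at once.

**Lemma 3.** There is an absolute constant $c_0\in(0,1)$ with the following property. For all $1\le p\le m\le n$, there is a triple $(F_0,B,C)$ of these dimensions, satisfying the hypotheses of Lemma 2, such that for every $s\in\mathbb C$,

$$
(sI-F_0)x=Bu,\quad Cx=0\qquad\Longrightarrow\qquad\|u\|^2\ge c_0\theta\|x\|^2. \tag{6}
$$

*Proof.* Let $r=2h+1$ be the largest odd integer not exceeding $n/m$, so that $r\ge n/(3m)$. By Lemma 2, it suffices to construct a triple with $mr$ states.

*One ring.* Given $q$ and $\rho>0$, let $E=I+H_q/2$, whose singular values lie in $[\frac12,\frac32]$. Consider the system with $\xi_0,\dots,\xi_{r-1},u\in\mathbb R^q$ given by

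$$
\dot\xi_0=\rho E\xi_{r-1}+u,\qquad\dot\xi_j=\rho\xi_{j-1}\quad(1\le j<r),\qquad y=e_q^{\mathrm T}\xi_h.
$$

It is controllable. We take as its state $x_j=\omega_j\xi_j$, where $\omega_j=2^{-\min\{j,\,r-1-j\}}$. In these coordinates, its state matrix has norm at most $2\rho$ and its input matrix is an isometry.

Replace $d/dt$ by $s$, and put $z=s/\rho$, $\eta=\xi_{r-1}$ and $M=\max\{1,|z|^r\}$. Then $\xi_j=z^{r-1-j}\eta$. Since $\sum_j\omega_j^2\le8/3$,

$$
u=\rho(z^rI-E)\eta,\qquad y=z^h\eta_q,\qquad\|x\|^2\le\tfrac83M^2\|\eta\|^2. \tag{7}
$$

Call the ring *resonant* at $s$ if $\frac14<|z|^r<4$. If it is not resonant, then $\|(z^rI-E)\eta\|\ge M\|\eta\|/4$, and so

$$
\|x\|^2\le\frac{128}{3\rho^2}\|u\|^2. \tag{8}
$$

If in addition $r\ge3$, then $h\ge r/3$, and

$$
|y|\le\frac4\rho\min\{|z|^r,|z|^{-r}\}^{1/3}\|u\|. \tag{9}
$$

*One sensor.* Take a direct sum of rings indexed by a subset of $\{0,\dots,r-1\}$. Ring $l$ has at most $q_*$ inputs and radius $\rho_l=16^{l/r}\rho_0$, where $\rho_0=1/64$. The state matrix then has norm at most $1/2$. Let the sensor measure $\sum_ly_l$, and suppose that this sum is zero.

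The quantities $|z_l|^r$ differ by powers of $16$, so at most one ring is resonant. If none is, (8) bounds the whole state. Suppose that ring $l_0$ is resonant. For the other rings, $\min\{|z_l|^r,|z_l|^{-r}\}\le4\cdot16^{-|l-l_0|}$. Since $2\sum_{i\ge1}(4\cdot16^{-i})^{2/3}<1$, inequality (9) and Cauchy–Schwarz give

$$
|y_{l_0}|=\Big|\sum_{l\ne l_0}y_l\Big|\le4\|u\|/\rho_0,
$$

where $u$ now collects all the inputs. When $r=1$, there are no other rings and this bound is trivial.

In the resonant ring $|z|^h\ge1/2$, so $|\eta_q|\le8\|u\|/\rho_0$. By (7), $\|(H_q-wI)\eta\|\le2\|u\|/\rho_0$ for $w=2(z^r-1)$. Hence (5) gives $\|\eta\|^2\le68q_*\|u\|^2/\rho_0^2$. Using (7) with $M\le4$ for this ring, and (8) for the others, we obtain

$$
\|x\|^2\le3000\,q_*\|u\|^2/\rho_0^2. \tag{10}
$$

*All sensors.* Split the $m$ inputs into $pr$ possibly empty groups of size at most $q_*=\lceil m/(pr)\rceil$. Assign $r$ groups to each sensor, build one ring per nonempty group, and take the direct sum. This system has $mr$ states and satisfies (10) whenever $Cx=0$. Finally, $q_*\le1+3m^2/(pn)\le4/\theta$, which proves (6) with $c_0=\rho_0^2/12000$. ∎

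**Theorem 1.** There is an absolute constant $c>0$ such that, for $\gamma\ge6$, $1\le p<m\le n$ and $k\ge1$,

$$
\Lambda_k\ge c\Big(\theta+\frac{kp}m\Big),\qquad\bar\Lambda_k\ge c\Big(p\theta+\frac{kp}m\Big).
$$

*Proof.* We apply Lemma 1 to three plants. The theorem follows by combining the three bounds with monotonicity in $k$ and $\Lambda_k\le\bar\Lambda_k$.

*The term $\theta$.* Use the triple of Lemma 3. If $W(K,C)$ is singular, then $F_0+\Delta$ has an eigenvector $x\in\ker C$. Applying (6) with $u=\tilde Kx$ gives $\|\Delta\|^2\ge c_0\theta$. By (3), $\ell(K)\ge c_0\theta/8$.

*The term $p\theta$.* Use the triple $(F_0,B,C_0)$ of Lemma 3 with $\lceil p/2\rceil$ sensors, and let $K$ be feasible for Problem 2. Some eigenspace of $F_0+\Delta$ has dimension at least $p+1$. Otherwise, its real rational canonical form would have at most $p$ companion blocks, and one sensor per block would make it observable.

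This eigenspace meets $\ker C_0$ in a subspace of dimension at least $p/2$. On that subspace, (6) gives $\|\Delta x\|^2\ge\frac12c_0\theta\|x\|^2$. Thus at least $p/2$ squared singular values of $\Delta$ are at least $c_0\theta/2$, and $\ell(K)\ge c_0p\theta/32$.

*The term $kp/m$.* Write $m=q_1+\dots+q_p$ with $1\le q_i\le2m/p$. Let $F_0=\frac12\bigoplus_iH_{q_i}$ and $B=I_m$, and let $C$ read the last coordinate of each block. Extend this triple to $n$ states by Lemma 2.

Let $\Pi$ be the orthogonal projector onto the unobservable subspace of a gain that is feasible for Problem 1. Invariance gives

$$
Z:=(I-\Pi)F_0\Pi=-(I-\Pi)\Delta\Pi,
$$

so $\sigma_i(Z)\le\min\{\sigma_i(\Delta),1\}$. By Lemma 2, we may compute $\|Z\|_F$ in the original $m$-dimensional system, where $\operatorname{im}\Pi\subseteq\ker C$. There, (4) yields

$$
\|Z\|_F^2-\|\Pi F_0(I-\Pi)\|_F^2=\mathrm{tr}\big(\Pi(F_0^{\mathrm T}F_0-F_0F_0^{\mathrm T})\big)\ge\frac{kp}{8m}.
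$$

By (3), $\ell(K)\ge kp/(64m)$. ∎

**Remark 2.** The restriction $p<m$ is necessary for a finite worst-case price. The triple $(0,I_m,I_m)$, extended by Lemma 2, has no nonzero output-nulling subspace.

## IV. Algorithmic Solutions to Problems 1 and 2

We now construct inexpensive hiding gains for every plant satisfying Assumptions 1 and 2. We need a complex frequency at which many independent inputs produce large states. The following inequality shows that such frequencies exist, without any normality assumption.

### A. An Area Inequality for Transfer Matrices

**Lemma 4.** Let $F\in\mathbb R^{n\times n}$, let $B\in\mathbb R^{n\times m}$ satisfy $B^{\mathrm T}B=I$, and let $\nu>0$. Let $N(s)$ be the number of singular values of $(sI-F)^{-1}B$ that exceed $1/\nu$. Then

$$
\int_{\mathbb C}N\ \ge\ \frac{\pi\nu^2m^2}{8n}.
$$

*Proof.* Restricting to the reachable subspace leaves $N$ unchanged and does not increase $n$. We may thus assume that $(F,B)$ is controllable. Put $G(s)=\nu(sI-F)^{-1}B$. We will use Green's formula $\int_D\bar\partial\phi=\frac1{2i}\oint_{\partial D}\phi\,ds$ twice.

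*Step 1: the state dimension.* Away from the spectrum of $F$, differentiation gives

$$
\kappa:=\bar\partial\partial\log\det(I+G^*G)=\big\|(I+GG^*)^{-1/2}G'(I+G^*G)^{-1/2}\big\|_F^2.
$$

We also have $\log\det(I+G^*G)=U-\log|\det(sI-F)|^2$, where

$$
U=\log\det\big((sI-F)(sI-F)^*+\nu^2BB^{\mathrm T}\big).
$$

The subtracted term is harmonic off the spectrum, and $U$ is smooth on $\mathbb C$ by controllability. Since $\partial U=n/s+O(|s|^{-2})$ at infinity, Green's formula gives

$$
\int_{\mathbb C}\kappa=\pi n. \tag{11}
$$

*Step 2: the input dimension.* Define the $C^1$ function $g$ by $g(a)=1$ for $a\le1$ and $g(a)=2/a-1/a^2$ for $a\ge1$. Set

$$
f(s)=\mathrm{tr}\big(B^{\mathrm T}G\,g(G^*G)\big).
$$

This function is $C^1$ off the spectrum. It is bounded, because $\sigma g(\sigma^2)\le2$ for $\sigma\ge0$, so shrinking circles around the poles contribute nothing to Green's formula. At infinity, $f=\nu m/s+O(|s|^{-2})$. Hence

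$$
\pi\nu m\le\int_{\mathbb C}|\bar\partial f|. \tag{12}
$$

*Step 3: a pointwise bound.* Let $Gv_i=\sigma_iu_i$, $i=1,\dots,m$, be a singular value decomposition, and put $a_i=\sigma_i^2$. Let $g[a,b]$ be the divided difference of $g$, with $g[a,a]=g'(a)$. By the Daleckii–Krein formula [13, Thm. V.3.3], the derivative of $g$ at $G^*G$ multiplies the $(i,j)$ entry of a perturbation, in the basis $(v_i)$, by $g[a_i,a_j]$. Since $\bar\partial G=0$ and $\bar\partial(G^*G)=G'^*G$,

$$
\bar\partial f=\sum_{i,j}\sigma_i\sigma_j\,g[a_i,a_j]\ \overline{u_j^*G'v_i}\ \big(v_j^*B^{\mathrm T}u_i\big). \tag{13}
$$

We claim that, for $a,b\ge0$,

$$
\sqrt{ab(1+a)(1+b)}\ |g[a,b]|\le2. \tag{14}
$$

If $a,b\le1$, the left side is zero. If $a,b\ge1$, put $t=1/a$, $t'=1/b$ and $\mu=(t+t')/2$. The left side then equals

$$
\sqrt{(1+t)(1+t')}\,(2-t-t')\le2(1+\mu)(1-\mu)\le2.
$$

If $b\le1<a$, then $|g[a,b]|\le t(1-t)$, and the left side is at most $\sqrt{2(1+t)}\,(1-t)\le\sqrt2$. This proves (14).

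A term of (13) vanishes unless $\sigma_i>1$ or $\sigma_j>1$. The remaining terms occupy $N$ rows and $N$ columns of the contraction $(v_j^*B^{\mathrm T}u_i)$. The squared moduli of those entries sum to at most $2N$. Moreover,

$$
\sum_{i,j}\frac{|u_j^*G'v_i|^2}{(1+a_i)(1+a_j)}\le\kappa.
$$

By (14) and Cauchy–Schwarz, $|\bar\partial f|\le2\sqrt{2N\kappa}$. Combining this with (11) and (12), and applying Cauchy–Schwarz to the integral, gives $(\pi\nu m)^2\le8\pi n\int N$. ∎

### B. Construction of the Gain

We work in the coordinates $(P^\star)^{1/2}x$, and keep the symbol $C$ for the transformed sensing matrix. Define

$$
F=(P^\star)^{1/2}(A+BK^\star)(P^\star)^{-1/2},\qquad\mathcal B=\operatorname{im}\big((P^\star)^{1/2}B\big),\qquad L=2\gamma^5,\qquad\alpha=\frac1{2\gamma^2}.
$$

Assumption 2 and (1) give $\|F\|\le L$ and $F+F^{\mathrm T}\preceq-2\alpha I$. For any real $\Delta$ with range in $\mathcal B$, the closed loop $F+\Delta$ is produced by the gain

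$$
K=K^\star+B^+(P^\star)^{-1/2}\Delta(P^\star)^{1/2}. \tag{15}
$$

**Lemma 5.** If such a $\Delta$ satisfies $(F+\Delta)+(F+\Delta)^{\mathrm T}\preceq-\alpha I$, then (15) is stabilizing and $\ell(K)\le2\gamma^8\|\Delta\|_F^2$.

*Proof.* The hypothesis gives $\|e^{(F+\Delta)t}\|^2\le e^{-\alpha t}$, and hence $(P^\star)^{1/2}S(P^\star)^{1/2}\preceq(\gamma^2/\alpha)I$. Also, $\|\tilde K(P^\star)^{-1/2}\|_F^2\le\gamma^3\|\Delta\|_F^2$. Substituting both into (2) proves the bound. ∎

The gain must be real, although the frequencies are complex. We handle this with the following fact: *a complex subspace of dimension at least $2d$ contains the columns of an $n\times d$ matrix $X$ with*

$$
X^*X=I,\qquad X^{\mathrm T}X=0. \tag{16}
$$

Indeed, after $i<d$ columns have been chosen, the conditions $x_l^*x=x_l^{\mathrm T}x=0$ for $l\le i$ leave at least two dimensions. There the quadratic equation $x^{\mathrm T}x=0$ has a nonzero solution. Condition (16) says that $[X\ \bar X]$ has orthonormal columns.

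Algorithm 1 hides one block of modes at a time and uses fresh input directions for each block. This keeps the perturbations from accumulating in operator norm.

**Algorithm 1** (hiding $k$ dimensions).

1. Set $\nu=32L\sqrt{pn}/m$.
2. If $\nu>\alpha/3$, put $\beta=L^2/\alpha$ and $\mathcal Z=\{x\in\mathbb R^n:(\beta I+F)x\in\mathcal B\}$. Let $\Pi$ project orthogonally onto a $k$-dimensional subspace of $\mathcal Z\cap\ker C$ (Problem 1), or a $(k+p)$-dimensional subspace of $\mathcal Z$ (Problem 2). Return (15) with $\Delta=-(\beta I+F)\Pi$.
3. Otherwise, set $(d,j_*)=(1,\lceil k/2\rceil)$ for Problem 1, or $(d,j_*)=(2p,\lceil k/(2p)\rceil)$ for Problem 2. Set $\mathcal N_0=\mathcal U_0=\{0\}$.
4. For $j=0,\dots,j_*-1$:
   - Let $F_j$ be the orthogonal compression of $F$ to $\mathcal N_j^\perp$. Let the columns of $B_j$ be an orthonormal basis of $\mathcal B\cap\mathcal N_j^\perp\cap\mathcal U_j^\perp$.
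   - Sample $s_j$ uniformly from $|s|\le2L$ until $(s_jI-F_j)^{-1}B_j$ has at least $4p$ singular values above $1/\nu$.
   - Take the span of the corresponding left singular vectors, intersected with $\ker C$ for Problem 1. In it, choose $X_j$ satisfying (16).
   - Put $Y_j=(s_jI-F_j)X_j$ and $\Delta_j=Y_jX_j^*+\bar Y_jX_j^{\mathrm T}$.
   - Put $\mathcal N_{j+1}=\mathcal N_j\oplus\operatorname{im}[\operatorname{Re}X_j\ \operatorname{Im}X_j]$ and $\mathcal U_{j+1}=\mathcal U_j\oplus\operatorname{im}\Delta_j$.
5. Return (15) with $\Delta=\sum_j\Delta_j$.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $1\le p<m\le n$, and let $1\le k\le\min\{m-p,\lceil m/8\rceil\}$. In exact arithmetic, Algorithm 1 draws at most $km/(4p)$ samples in expectation. It returns a feasible gain with

$$
\ell(K)\le c_\gamma k\theta\quad\text{for Problem 1},\qquad\ell(K)\le c_\gamma(k+p)\theta\quad\text{for Problem 2},
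$$

where $c_\gamma$ depends only on $\gamma$.

*Proof.* **Case $\nu>\alpha/3$.** Here $\theta\ge(\alpha/(96L))^2$. Since $\dim\mathcal Z\ge m\ge k+p$, the subspaces in step 2 exist. The range of $\Delta$ lies in $\mathcal B$, and

$$
F+\Delta=F(I-\Pi)-\beta\Pi.
$$

Thus the closed loop equals $-\beta I$ on $\operatorname{im}\Pi$. In either problem, $\operatorname{im}\Pi\cap\ker C$ is unobservable and has dimension at least $k$.

Writing $x_1=\Pi x$ and $x_2=x-x_1$, and using $L\ge\alpha$, we get

$$
x^{\mathrm T}(F+\Delta)x\le-\alpha\|x_2\|^2+L\|x_1\|\|x_2\|-\beta\|x_1\|^2\le-\tfrac\alpha2\|x\|^2.
$$

Since $\|\Delta\|_F^2\le(\beta+L)^2\operatorname{rank}\Pi$, Lemma 5 proves both bounds.

**Case $\nu\le\alpha/3$.** Here $\theta=pn/m^2$, so $\nu^2=1024L^2\theta$.

*Each iteration succeeds.* For $j<j_*$,

$$
\dim\mathcal U_j\le\dim\mathcal N_j=2dj\le2(k-1)<m/4.
$$

Hence $B_j$ has at least $m/2$ columns. Lemma 4, applied to $(F_j,B_j)$ on $\mathcal N_j^\perp$, gives $\int N\ge32\pi L^2p$. As $\|F_j\|\le L$ and $\nu\le L$, the function $N$ vanishes outside the disc $|s|\le2L$. Its mean on that disc is therefore at least $8p$.

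Since $N\le m$, a sample satisfies $N\ge4p$ with probability at least $4p/m$. Together with $j_*\le k$, this gives the sample bound. The subspace from which $X_j$ is chosen has dimension at least $2d$ in both problems, so $X_j$ exists.

*The loss is small.* By the choice of singular vectors, $\operatorname{im}Y_j\subseteq\operatorname{im}B_j$ and $\|Y_j\|\le\nu$. The matrix $\Delta_j=[Y_j\ \bar Y_j][X_j\ \bar X_j]^*$ is real, and (16) gives

$$
\Delta_jX_j=Y_j,\qquad\|\Delta_j\|\le\sqrt2\,\nu,\qquad\|\Delta_j\|_F^2\le2d\nu^2.
$$

The matrices $\Delta_j$ have mutually orthogonal ranges in $\mathcal B$ and mutually orthogonal row spaces. Thus

$$
\|\Delta\|\le\sqrt2\,\nu\le\alpha/2,\qquad\|\Delta\|_F^2\le2dj_*\nu^2.
$$

The first inequality makes Lemma 5 applicable. The loss bounds follow because $2dj_*\le2k$ for Problem 1 and $2dj_*\le2k+4p$ for Problem 2.

*The modes are hidden.* The columns of $(F-F_j)X_j$ lie in $\mathcal N_j$, and $\Delta X_j=Y_j$. Hence

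$$
(F+\Delta)X_j=s_jX_j\pmod{\mathcal N_j}. \tag{17}
$$

By (17) and its conjugate, every $\mathcal N_j$ is invariant under $F+\Delta$. For Problem 1, $\mathcal N_{j_*}$ lies in $\ker C$ and has dimension $2j_*\ge k$, as required.

For Problem 2, (17) shows that the real polynomial $\prod_j(z-s_j)(z-\bar s_j)$, of degree $2j_*$, annihilates the restriction of $F+\Delta$ to $\mathcal N_{j_*}$. Let $C$ be any matrix with $p$ rows. A vector $x\in\mathcal N_{j_*}$ is then unobservable as soon as $C(F+\Delta)^ix=0$ for $0\le i<2j_*$. These are $2pj_*$ linear conditions on a space of dimension $4pj_*$. At least $2pj_*\ge k$ dimensions remain. ∎

Theorems 1 and 2 together give the announced law.

**Corollary 1.** Fix $\gamma\ge6$ and let $1\le p<m\le n$. With constants depending only on $\gamma$,

$$
\Lambda_1\asymp\min\Big\{1,\frac{pn}{m^2}\Big\},\qquad\bar\Lambda_1\asymp p\min\Big\{1,\frac{pn}{m^2}\Big\}.
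$$

If also $n\le\chi m$ and $k$ is as in Theorem 2, then, with constants depending only on $\gamma$ and $\chi$,

$$
\Lambda_k\asymp\frac{kp}n,\qquad\bar\Lambda_k\asymp\frac{(k+p)p}n.
$$

*Proof.* The first claim is the case $k=1$ of the two theorems. For the second, use $p/m\ge p/n$ and $p/n\le\theta\le\chi^2p/n$. ∎

In the second regime, once $k\ge p$, knowing the sensors improves the worst-case price by at most a constant factor.

The construction also bounds the regularized objective of [1]. Let $W_\epsilon$ be the Gramian, in the original coordinates, with $C^{\mathrm T}C$ replaced by $C^{\mathrm T}C+\epsilon I$.

**Corollary 2.** Under the hypotheses of Theorem 2, the returned gain satisfies $\mathrm{tr}(W_\epsilon^{-1}V^{-1})\ge k/(2\gamma^5\epsilon)$ for all $\epsilon>0$. For Problem 2, this holds for every $C\in\mathbb R^{p\times n}$.

*Proof.* The decay estimate in Lemma 5 gives $\|x(t)\|^2\le\gamma^2e^{-\alpha t}\|x_0\|^2$. For unobservable $x_0$, it follows that $x_0^{\mathrm T}W_\epsilon x_0\le2\gamma^4\epsilon\|x_0\|^2$. Thus $W_\epsilon$ has $k$ eigenvalues not exceeding $2\gamma^4\epsilon$. The claim follows from $V^{-1}\succeq I/\gamma$. ∎

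**Remark 3.** When $k$ and $n/m$ are both large, Theorems 1 and 2 need not match, and we do not determine the order of $\Lambda_k$. The constant $c_\gamma$ is polynomial in $\gamma$, but it is large and has not been optimized. The gains are generally dense, and the hidden subspace is not prescribed in advance.

## V. Analytical Examples

### A. Identical Rings

The ring of Lemma 3 with $q=1$ and fixed $\rho$ shows where the threshold comes from. By (7), for small $\nu$, the inequality $|u|<\nu\|x\|$ forces $|z^r-1|=O(\nu)$. This confines $s$ to $r$ discs of radius $O(\nu/r)$. For $m$ such rings, with $n=mr$,

$$
\int_{\mathbb C}N=O(m\nu^2/r)=O(\nu^2m^2/n).
$$

Lemma 4 is therefore sharp up to its constant. Adding states behind an actuator can shrink the set of frequencies at which that actuator is effective. These sets are forced to overlap more than $p$ times only when $\nu^2m^2/n$ reaches order $p$.

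### B. Satellite Formations

Consider $\ddot\zeta=M_1\zeta+M_2\dot\zeta+u$, where $\zeta\in\mathbb R^m$, $\|M_1\|,\|M_2\|\le1$, and $Q,R,V$ are identity matrices. After scaling time, this includes formations of satellites with Clohessy–Wiltshire dynamics. Here $n=2m$, and the pair $(A,B)$ is controllable.

The bounded feedback $u=-(M_1+I)\zeta-(M_2+2I)\dot\zeta$ produces $m$ identical stable subsystems, so $\|P^\star\|$ is bounded independently of $m$. Evaluating (1) at a unit eigenvector of $P^\star$ with eigenvalue $\mu$ gives $1\le\mu^2+2\mu\|A\|$, which bounds $\mu$ from below. Assumption 2 thus holds with an absolute $\gamma$.

For $p\le m/2$, apply Theorem 2 with $k=\lceil m/8\rceil$. A single gain then leaves at least $n/16$ dimensions unobservable to every choice of $p$ linear sensors, at a loss of $O(p)$. Since $J_s(K^\star)\ge n/\gamma^2$, the relative loss is $O(p/n)$.
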